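\documentclass[journal,comsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Tight Regret Bounds for Multi-User Spectrum Access\\
with Unknown Gap and Unknown Reward Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoordinated spectrum access is studied for $K$ users and $M$ channels. The mean reward on a channel does not increase with its load and vanishes above load $N$. Bande, Magesh and Veeravalli obtained regret $O(K^2M^3N^3\gamma^{-2}\log T)$ when the optimality gap $\gamma$ is known. A decentralized policy is given whose regret, for $K>N$, has leading term $O(\rho MN^2\gamma^{-1}\log T)$, where $\rho\in[1,K]$ measures the correlation between simultaneous rewards. The policy knows none of $\gamma$, $\rho$ and $T$. The bound holds at every horizon and allows several optimal configurations. For $K\ge M$, $N\ge2$ and small gaps, it is shown to be optimal up to a universal constant for every $\rho\le N$, even among centralized policies. For fixed $N$ and $K\ge2M$, it is optimal for every $\rho$. For $K\le N$, the regret is $O(\gamma^{-1}\log T)$ with a polynomial constant.
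\end{abstract}

\section{Introduction}

Radios that share a band without a controller must learn which channels are good and how many users each channel should carry. Bande, Magesh and Veeravalli \cite{bmv} posed this as a stochastic multi-user multi-armed bandit (MAB) problem. A collision lowers the reward without necessarily destroying it, and a user sees only its own rewards. Let $\gamma$ be the difference between the two largest values of the mean system reward. Their main theorem bounds the regret by
\begin{equation}\label{eq:old}
\frac{2K^2M^3N^3}{\gamma^2}\log T+\frac{2K^2MN}{e-2}
\end{equation}
for a policy that is given $\gamma$. They suggest that elimination could remove the need to know $\gamma$, but do not analyze such a policy.

Load-dependent rewards were considered earlier in \cite{tekin}. When the gap is unknown and the optimum is unique, regret $O(\log^{1+\delta}T)$ is obtained in \cite{mv}, and $O(\log^{3+\delta}T)$ in \cite{blk} for time-shared channels. Both papers allow user-dependent means. Bounds linear in the inverse gap are known without sensing for special forms of interference. Collisions give zero reward in \cite{hct}, a mean below a known threshold in \cite{shi}, and one unknown low mean in \cite{pbj}. In all three cases an optimal allocation never shares a channel. The closest result is that of Hu and Pacchiano \cite{hu}, where the mean is constant up to an unknown capacity and zero beyond it. Their bound is a polynomial in $K$ and $M$ times a logarithm over the gap. These results do not cover general load dependence, and they do not determine how the regret must grow with $K$, $M$ and $N$.

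We address both questions in the model of \cite{bmv}. For $K>N$ we replace the coefficient of $\log T$ in \eqref{eq:old} by $O(\rho MN^2/\gamma)$, plus a coordination cost that is logarithmic in $1/\gamma$. Here $\rho=1$ if the users' rewards are uncorrelated, $\rho\le N$ if different channels are uncorrelated, and $\rho\le K$ always. No user can observe a correlation by itself, yet one policy achieves the bound for all $\rho$. We prove matching lower bounds for systems with at least as many users as channels, in the ranges stated in Corollary~\ref{cor:tight}. When $K\le N$ the users may be unable to affect one another at all. We still obtain regret $O(\gamma^{-1}\log T)$ in that case.

Ties need special care. If two configurations are optimal, elimination never ends. One reliable exchange per epoch would then cost order $\log^2T$ in total. We use an exchange whose reliability doubles from round to round, and which is abandoned when there is nothing to eliminate. Its expected cost in such an epoch does not depend on $T$.

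Several ingredients are borrowed. Unlike the policy of \cite{bmv}, ours signals through deliberate collisions, an idea due to \cite{sic}. A leader that collects quantized estimates and eliminates allocations appears in \cite{bkmp}. A search for a usable signalling channel appears in \cite{hct,pbj,hu}. Nested candidate sets, and the observation that users who cannot signal need not coordinate, appear in \cite{hu}. Our sampling schedule is a Kiefer--Wolfowitz design \cite{kw}; see \cite{wkj} for designs in semi-bandits, and \cite{kveton,perrault} for correlation in centralized semi-bandits. Confidence intervals from order statistics of batch means follow median-of-means estimation and \cite{hulc}. Sending an estimate modulo a small integer is a form of Wyner--Ziv binning \cite{wz}.

\section{System Model and Notation}\label{sec:model}

There are $M\ge2$ channels and $K$ users, with $2\le K\le MN$. As in \cite{bmv}, the users are synchronized, have IDs $1,\dots,K$, and know $K$, $M$ and $N$. In each slot every user picks a channel and observes only its own reward. Given the past and the current choices, the vector of rewards is drawn from a law on $[0,1]^K$ that depends only on these choices. A user on channel $m$ with load $n$ has mean reward $\mu(m,n)$. This is non-increasing in $n$ and zero for $n>N$. We put $H=\min\{K,N\}$.

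Rewards within a slot may be arbitrarily dependent. Let $\rho\ge1$ be the least number such that every reward vector has a covariance matrix with largest eigenvalue at most $\rho/4$. Each variance is at most $1/4$, so $\rho\le K$. If different channels are uncorrelated, the matrix is block diagonal and $\rho\le H$.

A \emph{configuration} is a vector $\bk$ of $M$ loads with sum $K$. An \emph{item} is a pair $i=(m,n)\in[M]\times[H]$, and we write $n_i=n$ and $\mu_i=\mu(m,n)$. Let $I(\bk)$ be the set of items of the form $(m,k(m))$. The system reward and the regret are
\[
J(\bk)=\sum_{i\in I(\bk)}n_i\mu_i,\qquad
\E[R(T)]=\sum_{t=1}^T\E[J_1-J(\bk_t)],
\]
where $J_1=\max J$ and $\bk_t$ is the configuration in slot $t$. We assume that $J$ is not constant, since otherwise there is no regret. Let $J_2$ be its second largest value, and put
\[
\gamma=J_1-J_2,\qquad
\gamma_i=\max\Big\{\gamma,\ \min_{\bk:\,i\in I(\bk)}\big(J_1-J(\bk)\big)\Big\}.
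\]
The parameter $\Delta$ of \cite{bmv} equals $\gamma/(2MN)$. We also write
\[
x_m=\mu(m,K),\quad y_m=\mu(m,1),\quad x^*=\max_m x_m,\quad \sigma=\max_m y_m-x^*.
\]
Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

The model of \cite{bmv} also asks a user to leave a channel within $T_x$ slots and then stay away for $T_x$ slots. This rule plays no part in the proof of \eqref{eq:old}, and we do not impose it. For fixed $T_x$ it caps the long-run load of each channel at $K/2$, which forces linear regret on some instances.

\section{Policy for Unknown Gap and Correlation}\label{sec:policy}

User 1 is the \emph{leader} and the others are \emph{followers}. Put
\[
\lambda_u=2^{u+1}M\log(KM),\qquad u\ge1.
\]
The policy (Algorithm~\ref{alg:main}) restarts in super-epochs $U=2,3,\dots$ of length $T_U=e^{\lambda_U/8}$, which is an integer. Within a super-epoch we write $L=\lambda_U$. A probing phase looks for a channel on which interference can be detected. If one is found, the users go on to elimination epochs. A user that meets an undefined instruction, which can happen only after an error, stays on channel 1 until the next restart.

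\begin{algorithm}[h]
\caption{Super-epoch $U$, stopped after $T_U$ slots}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Probing phase:} run Algorithm~\ref{alg:probe}. Suppose it ends in stage $r$ with channel $b$.
\State The leader lets $\cS$ be the set of configurations that use only channels in $A_r^1$. It sends a schedule for $\cS$ to each follower at level $L$.
\For{epoch $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0=0$ if $K>N$ and $\ell_0=r$ otherwise}
\State All users become \emph{engaged}.
\State Run Algorithm~\ref{alg:round} for rounds $u=1,\dots,U$.
\State Users that are still engaged perform an \textbf{update}; the others skip this line. The leader replaces $\cS$ by the set $\cS'$ of round $U$, and sends a schedule for it to each follower at level $L$.
\EndFor
\end{algorithmic}
\end{algorithm}

\emph{Sending a bit.} A transmission has a sender, a receiver, a channel $b$, a level $\lambda\ge1$, and parameters $\eta,v$ with $0<\eta\le\min\{1,v\}$. Let $h=\min\{N,K-1\}$ and $s=\lceil5hv\lambda/\eta^2\rceil$. For each $n=1,\dots,h$, it uses $s$ pairs of slots. In both slots of a pair, the receiver and the $n-1$ lowest-numbered users other than the sender and receiver are asked to be on $b$. All other users are asked to be off $b$, except that the sender joins $b$ in the second slot if its bit is 1.

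The receiver sums its first reward minus its second over all $hs$ pairs, and divides by $s$. It reads 1 if the result $Z$ is at least $\eta$, and 0 otherwise. The transmission takes at most $12H^2v\lambda/\eta^2$ slots. Longer messages are sent bit by bit, to one receiver at a time, in a fixed order.

\emph{Probing.} Stage $r\ge0$ uses $\eta_r=2^{-r}$ and
\[
(v_r,D_r)=\begin{cases}(12\eta_r,\ 12K\eta_r),&K>N,\\ (1,\ 54K^2\eta_r),&K\le N,\end{cases}
\qquad \tau_r=\frac{12H^2v_r}{\eta_r^2}.
\]
We will see that $v_r$ bounds the variance of a reward and $D_r$ bounds the regret of a slot.

User $j$ keeps candidate sets $A_r^j$, starting from $A_{-1}^j=A_0^j=[M]$. In stage $r$ it plays only in its previous set $A_{r-1}^j$. This delay lets it help users that discard a channel later than it does. When asked to be on or off a channel, it picks the least channel of $A_{r-1}^j$ that meets the request. If there is none, it picks the least channel of $A_{r-1}^j$.

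\begin{algorithm}[h]
\caption{Probing phase}\label{alg:probe}
\begin{algorithmic}[1]
\For{stage $r=0,1,\dots$, with $s_r=\lceil3v_rL/\eta_r^2\rceil$}
\State For each $m$, all users are asked to be on $m$ for $s_r$ slots. User $j$ records its average reward $\hat x_m^j$ if $m\in A_r^j$.
\State For each $m$, the leader is asked to be on $m$ and the followers off $m$ for $s_r$ slots. The leader records its average reward $\hat y_m$ if $m\in A_r^1$ and $|A_r^1|\ge2$.
\State If $|A_r^1|\ge2$, the leader selects the least $b\in A_r^1$ with $\hat y_b-\hat x_b^1\ge4\eta_r$, if there is one.
\State On each channel $m$, the leader sends each follower a bit with parameters $\eta_r,v_r$ at level $L$. The bit is 1 exactly when $m$ was selected.
\State A user that sent or read a 1 ends the phase with that channel. Any other user $j$ sets
\[
A_{r+1}^j=\Big\{m\in A_r^j:\ \hat x_m^j\ge\max_{m'\in A_r^j}\hat x_{m'}^j-9K\eta_r\Big\}.
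\]
\EndFor
\end{algorithmic}
\end{algorithm}

If probing ends in stage $r$, we drop the index from $\eta_r,v_r,D_r,\tau_r$. All later transmissions use $b$, $\eta$ and $v$, and user $j$ continues to play in $A_{r-1}^j$.

\emph{Schedules.} For a set $\cS$ of configurations, let $W(\cS)$ be the sum of $n_i$ over the items that occur in $\cS$. A \emph{schedule} for $\cS$ is a list of at most $3W(\cS)$ members of $\cS$ such that
\begin{equation}\label{eq:design}
\sum_{i\in I(\bk)}\frac{n_i}{\nu_i}\le1\qquad\text{for all }\bk\in\cS,
\end{equation}
where $\nu_i\ge1$ is the number of entries containing item $i$. We also require at most $MH+1$ distinct entries, each repeated at most $MH^2$ times. A schedule can thus be encoded in $(MH+1)(M+2)\lceil\log_2(KM)\rceil$ bits.

\emph{Batches.} A configuration defines $K$ seats, ordered by channel. In epoch $\ell$, a \emph{batch} plays every entry of the schedule for $K4^\ell$ slots, and the users move cyclically by one seat after each slot. Put $\eps_\ell=(K4^\ell)^{-1/2}$. For each item $i$ in the schedule, user $j$ computes its own average reward $\hat\mu_i^j$ in the batch, and the integer $z_i^j=\lfloor K\hat\mu_i^j/\eps_\ell\rfloor$.

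A follower \emph{reports} the batch by sending each $z_i^j$ modulo $4K^2M$. It uses $q=\lceil\log_2(4K^2M)\rceil$ bits per item, at level $\lambda_*=\log(50KMHq)$. The leader takes $\tilde z_i^j$ to be the integer in $(z_i^1-2K^2M,\,z_i^1+2K^2M]$ with the residue it has read. With $\tilde z_i^1=z_i^1$, its estimate from the batch is
\[
\tilde J(\bk)=\frac{\eps_\ell}{K^2}\sum_{i\in I(\bk)}n_i\sum_{j=1}^K\tilde z_i^j .
\]

Round $u$ has $B_u=4\lceil13\lambda_u\rceil$ batches. Let $\underline J(\bk)$ be the $(B_u/4)$th smallest of their estimates minus $11\eps_\ell$. Let $\overline J(\bk)$ be the $(B_u/4)$th largest plus $11\eps_\ell$. The leader forms
\[
\cS'=\Big\{\bk\in\cS:\ \overline J(\bk)\ge\max_{\bk'\in\cS}\underline J(\bk')\Big\}.
\]
The spread of the batch estimates is what adapts these intervals to $\rho$.

\begin{algorithm}[h]
\caption{Round $u$ of epoch $\ell$}\label{alg:round}
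\begin{algorithmic}[1]
\State \textbf{Estimation phase:} all users, engaged or not, play $B_u$ batches.
\State \textbf{Exchange phase:} the slots of lines 3--5 are always reserved. A user $j$ that is not engaged spends them on seat $j$ of the first entry of the schedule.
\State Each engaged follower sends the leader a 1 at level $\lambda_u$.
\State Each engaged follower reports the $B_u$ batches.
\State An engaged leader sends each follower a bit at level $\lambda_u$. The bit is 1 exactly when it read 1 from every follower in line 3 and $\cS'\ne\cS$.
\State An engaged user remains engaged exactly when it sent or read a 1 in line 5.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We treat transmissions, probing and a single round in turn, and then bound the regret. Probabilities and means for a block of slots are conditional on the history before the block.

Call a transmission \emph{accurate} if $|Z-\E Z|<\eta$.

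\begin{lem}\label{lem:bit}
If all rewards have variance at most $v$, a transmission at level $\lambda$ is accurate with probability at least $1-2e^{-\lambda}$. An accurate transmission has two properties.
\begin{enumerate}
\item[(i)] It is read as 0 if no user changes channel within a pair of slots, whether or not the requests are met.
\item[(ii)] It is read correctly if all requests are met and $y_b-x_b\ge2\eta$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The sum $sZ$ has $2hs$ independent terms. By Bernstein's inequality and $\eta\le v$,
\[
\Prob(|Z-\E Z|\ge\eta)\le2\exp\Big(-\frac{s\eta^2}{4hv+2\eta/3}\Big)\le2e^{-\lambda}.
\]
In case (i), which includes any transmission of a 0, we have $\E Z=0$. If all requests are met and a 1 is sent, then
\[
\E Z=\sum_{n=1}^h\big(\mu(b,n)-\mu(b,n+1)\big)=y_b-x_b .
\]
Both properties follow.
\end{IEEEproof}

A probing stage \emph{fails} if one of its transmissions is inaccurate, or if a recorded average is at least $\eta_r$ away from its mean. Let $G(a)=\{m:x_m\ge x^*-a\}$.

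\begin{lem}\label{lem:probe}
Suppose that stage $r$ is reached and no earlier stage failed. Then the following hold.
\begin{enumerate}
\item[(a)] $G(12K\eta_r)\subseteq A_r^j\subseteq G(24K\eta_r)\subseteq A_{r-1}^{j'}$ for all users $j,j'$.
\item[(b)] Every optimal configuration uses only channels in $A_r^1$.
\item[(c)] If $|A_{r-1}^1|\ge2$, then $\sigma\le12\eta_r$.
\item[(d)] Every reward has variance at most $v_r$. A slot in which each user $j$ plays in $A_{r-1}^j$ has regret at most $D_r$. Its regret is zero if $D_r<\gamma$ or $24\eta_r<\sigma$.
\end{enumerate}
If stage $r$ does not fail either, then all users continue probing, or all stop with the same $b$. In the latter case $y_b-x_b\ge2\eta_r$, and every user can meet requests to be on or off $b$.
\end{lem}
\begin{IEEEproof}
Statements (a)--(c) are immediate for $r=0$. Assume them up to stage $r$, and suppose that this stage does not fail.

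By (a), all users are on $m$ whenever some $\hat x_m^j$ is recorded. If $|A_r^1|\ge2$, every user can be on or off any channel of $A_r^1$. Hence the recorded averages are within $\eta_r$ of $x_m$ and $y_m$, respectively. A selected channel therefore has $y_b-x_b\ge2\eta_r$, and Lemma~\ref{lem:bit} gives the final assertion.

Suppose that no channel is selected. The set $A_r^j$ contains a maximizer of $x_m$, and $6K+2\le9K\le12K-2$. Thus
\[
G(6K\eta_r)\subseteq A_{r+1}^j\subseteq G(12K\eta_r),
\]
which together with (a) for $r$ gives (a) for $r+1$.

If $|A_r^1|=1$, the leader's set does not change, so (b) persists and (c) for $r+1$ is vacuous. Otherwise $y_m\le x_m+6\eta_r$ for all $m\in A_r^1$. A channel that the leader now discards has
\[
y_m<x^*-6(K-1)\eta_r .
\]
A configuration on $A_r^1$ that uses such a channel has value less than
\[
(K-1)(x^*+6\eta_r)+x^*-6(K-1)\eta_r=Kx^*\le J_1 .
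\]
This proves (b) for $r+1$. Every channel discarded so far by the leader has $y_m<x^*$, and the rest have $y_m\le x^*+6\eta_r$. This proves (c) for $r+1$.

It remains to derive (d). If $K>N$, all $x_m$ vanish, so all candidate sets equal $[M]$. By (c), every mean is at most $12\eta_r$. This bounds the variances by $v_r$ and the regret by $D_r$.

If $K\le N$, the variance bound is trivial. By (a) and monotonicity, each user has mean at least $x^*-48K\eta_r$. Also $J_1\le K(x^*+12\eta_r)$, by (c) if $|A_{r-1}^1|\ge2$ and by (b) otherwise. So the regret is at most $48K^2\eta_r+12K\eta_r\le D_r$.

A regret below $\gamma$ is zero. Finally, suppose $24\eta_r<\sigma$. Then $r\ge2$, and (c) for $r-1$ gives $|A_{r-2}^1|=1$. By (a) all users play that channel, and by (b) this is optimal.
\end{IEEEproof}

\begin{lem}\label{lem:design}
Every set $\cS$ that contains an optimal configuration has a schedule.
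\end{lem}
\begin{IEEEproof}
Let $\mathcal I$ be the set of items in $\cS$ and $W=W(\cS)$. Since $J_1>0$, we have $1\le|\mathcal I|\le W\le MH^2$. Maximize $\sum_{i\in\mathcal I}n_i\log p_i$ over the convex hull of the indicator vectors of $I(\bk)$, $\bk\in\cS$. The maximizer $p$ has positive entries. The derivative at $p$ towards the indicator vector of $I(\bk)$ is not positive, so
\[
\sum_{i\in I(\bk)}n_i/p_i\le W .
\]
By Carath\'eodory's theorem, $p$ is a mixture of at most $|\mathcal I|+1$ configurations, with weights $\pi(\bk)$. List each of them $\lceil W\pi(\bk)\rceil$ times. Then $\nu_i\ge Wp_i$, which gives \eqref{eq:design}. The list has at most $W+|\mathcal I|+1\le3W$ entries.
\end{IEEEproof}

In the next two lemmas, we assume that probing ended without failure, and that all users start round $u$ together with the same schedule for $\cS$.

\begin{lem}\label{lem:interval}
Suppose that all users are engaged at the start of the round. For each $\bk\in\cS$, with probability at least $1-3e^{-\lambda_u}$,
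\begin{equation}\label{eq:interval}
J(\bk)-14\sqrt\rho\,\eps_\ell\le\underline J(\bk)\le J(\bk)\le\overline J(\bk)\le J(\bk)+14\sqrt\rho\,\eps_\ell .
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\eps=\eps_\ell$ and consider one batch. Each $\hat\mu_i^j$ averages $n_i\nu_i4^\ell\ge4^\ell$ independent rewards. By Hoeffding's inequality, all these averages are within $\sqrt{KM}\,2^{-\ell}=K\sqrt M\eps$ of their means, except with probability
\[
2KMHe^{-2KM}\le(KM)^2e^{-2KM}<0.01 .
\]
In that case $|z_i^j-z_i^1|\le2K^2\sqrt M+1<2K^2M$. By Lemma~\ref{lem:bit}, all bits reporting the batch are read correctly, except with probability $2KMHq\,e^{-\lambda_*}=0.04$. So with probability at least $0.95$ the leader recovers every $z_i^j$, and then
\begin{equation}\label{eq:quant}
|\tilde J(\bk)-\hat J|\le\eps,\qquad\text{where }\ \hat J=\sum_{i\in I(\bk)}\frac{n_i}{K}\sum_{j=1}^K\hat\mu_i^j .
\end{equation}

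Item $i$ is played in $\nu_i/\eps^2$ slots of the batch. Each reward received on an item $i\in I(\bk)$ enters $\hat J$ with weight $\eps^2/\nu_i$. Thus $Y=\hat J-J(\bk)$ is a sum of independent centered variables $\xi_t$, one for each slot. By \eqref{eq:design} and the definition of $\rho$,
\[
|\xi_t|\le\sum_{i\in I(\bk)}\frac{n_i\eps^2}{\nu_i}\le\eps^2\le\eps,\qquad
V:=\operatorname{Var}Y\le\frac\rho4\sum_{i\in I(\bk)}\frac{\nu_i}{\eps^2}\,n_i\,\frac{\eps^4}{\nu_i^2}\le\frac{\rho\eps^2}4 .
\]
Chebyshev's inequality gives $\Prob(|Y|>2\sqrt\rho\,\eps)\le1/16$.

We next show that $\Prob(Y\le10\eps)\ge0.4$. If $\sqrt V\le10\eps$, Cantelli's inequality gives the lower bound $1/2$. Otherwise we use the Berry--Esseen theorem for independent summands, which holds with a constant below one \cite{shev}. It states that the distribution function of $Y/\sqrt V$ is uniformly within $V^{-3/2}\sum_t\E|\xi_t|^3$ of the standard normal one. This distance is at most $\eps/\sqrt V<0.1$, so $\Prob(Y\le0)\ge0.4$. The same argument applies to $-Y$.

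Combining these bounds with \eqref{eq:quant} gives
\begin{gather*}
\Prob\big(\tilde J(\bk)\le J(\bk)+11\eps\big)\ge0.35,\qquad
\Prob\big(\tilde J(\bk)\ge J(\bk)-11\eps\big)\ge0.35,\\
\Prob\big(|\tilde J(\bk)-J(\bk)|>3\sqrt\rho\,\eps\big)\le0.15 .
\end{gather*}
Different batches, together with their reports, use disjoint slots and do not influence one another's actions. So the $B_u$ estimates are independent. By Hoeffding's inequality, except with probability $3e^{-B_u/50}\le3e^{-\lambda_u}$, each of the first two events occurs at least $B_u/4$ times and the third occurs fewer than $B_u/4$ times. This implies \eqref{eq:interval}.
\end{IEEEproof}

Call a round \emph{good} if two conditions hold. First, every transmission to an engaged receiver in lines 3 and 5 of Algorithm~\ref{alg:round} is accurate, whether or not its sender is engaged. Second, if all users start the round engaged, then \eqref{eq:interval} holds for every $\bk\in\cS$. Put $a_\ell=28\sqrt\rho\,\eps_\ell$.

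\begin{lem}\label{lem:round}
Round $u$ is good with probability at least $1-e^{-\lambda_u/2}$. Suppose that it is good and that $\cS$ contains all optimal configurations.
\begin{enumerate}
\item[(a)] If some user starts the round disengaged, all users end it disengaged.
\item[(b)] Otherwise $\cS'$ contains all optimal configurations, and $J_1-J(\bk)\le a_\ell$ for $\bk\in\cS'$. All users remain engaged if $\cS'\ne\cS$, and none does if $\cS'=\cS$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
There are at most $(K+1)^{M-1}$ configurations. By Lemmas~\ref{lem:bit} and~\ref{lem:interval}, the round is not good with probability at most
\[
\big(4K+3(K+1)^{M-1}\big)e^{-\lambda_u}\le2(KM)^Me^{-\lambda_u}\le e^{-\lambda_u/2}.
\]

If a follower is disengaged, an engaged leader reads 0 from it by Lemma~\ref{lem:bit}(i). So in case (a) the leader either is disengaged or sends 0 in line 5. By Lemma~\ref{lem:bit}(i) again, all engaged followers read 0.

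In case (b), the bits of lines 3 and 5 are read correctly by Lemma~\ref{lem:bit}(ii). The claims about $\cS'$ follow from \eqref{eq:interval}.
\end{IEEEproof}

We can now state the main result. With $1/0=\infty$, define
\[
\chi=\begin{cases}
\log(2+1/\gamma),&K>N,\\[2pt]
\min\big\{K\log(2+1/\gamma)/\sigma,\ K^3/\gamma\big\},&K\le N.
\end{cases}
\]

\begin{thm}\label{thm:upper}
For every instance of the model and every $T\ge1$, the policy of Section~\ref{sec:policy} satisfies
\begin{equation}\label{eq:main}
\E[R(T)]\le C\Big(\rho\sum_i\frac{n_i}{\gamma_i}+K^2M^2H^3\chi\log^3(KM)\Big)\big(\log T+M\log(KM)\big).
\end{equation}
The sum is over all items and is at most $MH^2/\gamma$.
\end{thm}
\begin{IEEEproof}
Fix a super-epoch $U$. For the analysis we let its procedure run forever, and bound the regret of its first $T_U$ slots.

\emph{Failures.} A \emph{failure} is a failed probing stage, an inaccurate transmission of a schedule bit, or a round $u=U$ that is not good. By Lemmas~\ref{lem:probe} and~\ref{lem:round}, until the first failure the users stay synchronized and share one schedule, and $\cS$ contains all optimal configurations.

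Before the first failure, Bernstein's inequality and Lemma~\ref{lem:probe}(d) show that a recorded probing average deviates by $\eta_r$ with probability at most $2e^{-L}$. A stage and a schedule broadcast together involve at most $5(KM)^3$ averages and bits. Since $10(KM)^3\le(KM)^8\le e^{L/2}$, a given stage or epoch contains the first failure with probability at most $2e^{-L/2}$. Here the first broadcast is counted with the last stage.

At most $T_U$ stages and epochs begin within the super-epoch. Failures in them contribute at most $KT_U\cdot2T_Ue^{-L/2}=2K/T_U^2\le1$ to the expected regret. From now on we count only regret incurred before a failure.

\emph{Probing.} Stage $r$ takes at most $CKM\tau_rL$ slots, so its regret is at most $CKML\,D_r\tau_r$, where
\begin{equation}\label{eq:Dtau}
D_r\tau_r=\begin{cases}1728KH^2,&K>N,\\ 648K^2H^2/\eta_r,&K\le N.\end{cases}
\end{equation}
By Lemma~\ref{lem:probe}(d), only stages with
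\begin{equation}\label{eq:live}
D_r\ge\gamma\quad\text{and}\quad24\eta_r\ge\sigma
\end{equation}
contribute. For $K>N$ there are at most $C\chi\log(KM)$ such stages. For $K\le N$ the sum of $1/\eta_r$ over them is at most $C\min\{1/\sigma,K^2/\gamma\}$. In both cases probing costs at most $CK^2MH^2\chi\log(KM)\,L$. This includes the case in which probing never ends.

\emph{Progress of elimination.} Condition on the history up to the first epoch, and suppose it contains no failure. Every slot after probing has regret at most $D$. We may assume \eqref{eq:live} for the last stage, since otherwise these slots have no regret.

Let $\cS_\ell$ be the leader's set at the start of epoch $\ell$. Put
\[
\Gamma_\ell=\max_{\bk\in\cS_\ell}\big(J_1-J(\bk)\big),
\]
with $\Gamma_\ell=0$ if a failure has already occurred. Then $\Gamma_{\ell_0}\le D$ and $\Gamma_{\ell+1}\le\Gamma_\ell$.

Suppose all rounds of epoch $\ell$ are good. Either some round finds $\cS'=\cS$ with all users engaged, or the update takes place. In both cases Lemma~\ref{lem:round} gives $\Gamma_{\ell+1}\le a_\ell$. The conditional probability that some round is not good is at most
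\[
\sum_{u\ge1}e^{-\lambda_u/2}\le\sum_{u\ge1}16^{-2^u}<\frac1{200}.
\]
So for any non-decreasing $\phi$ with $\phi(0)=0$,
\[
\E\phi(\Gamma_{\ell+1})\le\phi(a_\ell)+\tfrac1{200}\E\phi(\Gamma_\ell).
\]
Let $w_\ell>0$ satisfy $w_{\ell+1}\le4w_\ell$. Multiplying by $w_{\ell+1}$, summing over a finite range and rearranging gives, in the limit,
\begin{equation}\label{eq:rec}
\sum_{\ell\ge\ell_0}w_\ell\,\E\phi(\Gamma_\ell)\le2w_{\ell_0}\phi(D)+8\sum_{\ell\ge\ell_0}w_\ell\,\phi(a_\ell).
\end{equation}

\emph{Estimation phases.} An epoch has at most $CL$ batches, each of at most $3W(\cS_\ell)/\eps_\ell^2$ slots. Each slot has regret at most $\Gamma_\ell$. If $\Gamma_\ell>0$, every item of $\cS_\ell$ has $\gamma_i\le\Gamma_\ell$. Hence
\[
W(\cS_\ell)\Gamma_\ell\le\sum_in_i\phi_i(\Gamma_\ell),\qquad\text{where }\phi_i(x)=x\,\ind\{x\ge\gamma_i\}.
\]
Apply \eqref{eq:rec} with $w_\ell=\eps_\ell^{-2}$. Since $a_\ell$ halves in each epoch,
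\[
\sum_\ell\frac{\phi_i(a_\ell)}{\eps_\ell^2}=\sum_{\ell:\,a_\ell\ge\gamma_i}\frac{28^2\rho}{a_\ell}\le\frac{2\cdot28^2\rho}{\gamma_i}.
\]
The choice of $\ell_0$ ensures $4^{\ell_0}\le v/\eta^2$, so $w_{\ell_0}D\sum_in_i\le KMD\tau$. The expected regret of all estimation phases is therefore at most
\begin{equation}\label{eq:est}
CL\Big(\rho\sum_i\frac{n_i}{\gamma_i}+KMD\tau\Big).
\end{equation}

\emph{Exchange phases and updates.} Put $F=D\tau KMH\log^2(KM)$. We have $B_u\le C\lambda_u$ and $q,\lambda_*\le C\log(KM)$. So the exchange phase of round $u$ costs at most $CF\lambda_u$, and a schedule broadcast costs at most $CFML$.

The exchanges and update of any epoch thus cost at most $CFML$. We use this bound when $\Gamma_\ell>0$. Apply \eqref{eq:rec} with $w_\ell=1$ and $\phi(x)=\ind\{x\ge\gamma\}$. Since $a_\ell\le28\cdot2^{-\ell}$, the expected number of such epochs is at most $CQ$, where
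\[
Q=\log(2+2^{-\ell_0}/\gamma).
\]

Now consider an epoch with $\Gamma_\ell=0$. All members of $\cS_\ell$ are optimal, so by Lemma~\ref{lem:round} nobody is engaged after a good round. In particular, there is no update without a failure. An exchange phase with nobody engaged plays an optimal configuration. Thus round $u\ge2$ incurs regret only if round $u-1$ was not good. The expected cost of the epoch is at most
\[
CF\Big(\lambda_1+\sum_{u\ge2}\lambda_ue^{-\lambda_{u-1}/2}\Big)\le CFM\log(KM).
\]
Epoch $\ell$ lasts at least $4^\ell$ slots, so at most $2+\log_4T_U\le L$ epochs begin within the super-epoch.

Including the first broadcast, all exchanges and updates cost at most $CFMQL\log(KM)$ in expectation. We claim that $D\tau Q\le CKH^2\chi$. For $K>N$ this is immediate from \eqref{eq:Dtau}. For $K\le N$ we have $Q=\log(2+\eta/\gamma)$, and \eqref{eq:live} gives
\[
\frac Q\eta\le\frac{24\log(2+1/\gamma)}\sigma
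\qquad\text{and}\qquad
\frac Q\eta\le\frac1\eta+\frac1\gamma\le\frac{55K^2}\gamma .
\]
The claim again follows from \eqref{eq:Dtau}.

\emph{Summation.} Adding these contributions to \eqref{eq:est}, and using $\chi\ge\log2$, bounds the regret of super-epoch $U$ by $C\lambda_U$ times the first bracket in \eqref{eq:main}. If a super-epoch $U\ge3$ begins by time $T$, then $T\ge T_{U-1}$, so $\lambda_U\le16\log T$. The $\lambda_U$ double, and $\lambda_2=8M\log(KM)$. Summing over $U$ proves \eqref{eq:main}.
\end{IEEEproof}

\section{Lower Bound}\label{sec:lower}

Fix $K,M,N$. In this section $\gamma>0$ and the integer $\rho\in[K]$ are given parameters. Let $\mathcal P(\gamma,\rho)$ be the class of instances with gap at least $\gamma$ and correlation parameter at most $\rho$. We allow a centralized policy, which sees all rewards and knows $\gamma$ and $\rho$. Call it \emph{consistent} if its regret is $o(T^a)$ for all $a>0$ on every instance of the class. We use the change-of-measure argument of \cite{lai} in the following form.

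\begin{lem}\label{lem:change}
Take two instances in $\mathcal P(\gamma,\rho)$ and a set $\mathcal B$ of configurations. Suppose that all members of $\mathcal B$ are suboptimal in the first instance, and all non-members are suboptimal in the second. Suppose that the divergence of the first reward law from the second is at most $\beta$ in slots with $\bk_t\in\mathcal B$, and zero in other slots. Let $t_{\mathcal B}$ count the slots $t\le T$ with $\bk_t\in\mathcal B$. Then a consistent policy has, in the first instance,
\[
\liminf_{T\to\infty}\E[t_{\mathcal B}]/\log T\ge1/\beta .
\]
\end{lem}
\begin{IEEEproof}
By the chain rule, the laws $\Prob,\Prob'$ of the two histories have divergence at most $\beta\E[t_{\mathcal B}]$. The Bretagnolle--Huber inequality \cite[Thm.~14.2]{ls} states that $\Prob(A)+\Prob'(A^c)\ge\frac12e^{-\mathrm{KL}(\Prob,\Prob')}$ for every event $A$. Take $A=\{t_{\mathcal B}>T/2\}$. The two regrets then sum to at least $\frac{\gamma T}4e^{-\beta\E[t_{\mathcal B}]}$. This sum is $o(T^a)$ for every $a>0$, which proves the claim.
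\end{IEEEproof}

\begin{thm}\label{thm:lower}
Let $M,N\ge2$, $3\le K\le MN$ and $\gamma\le1/(32MN)$. There is an instance in $\mathcal P(\gamma,\rho)$ on which every consistent policy has
\begin{equation}\label{eq:low1}
\liminf_{T\to\infty}\frac{\E[R(T)]}{\log T}\ge\frac{c\min\{\rho,H\}\min\{K,M\}H^2}\gamma .
\end{equation}
If $K\ge2M$, there is also an instance on which every consistent policy has
\begin{equation}\label{eq:low2}
\liminf_{T\to\infty}\frac{\E[R(T)]}{\log T}\ge\frac{c\rho K}\gamma .
\end{equation}
\end{thm}
\begin{IEEEproof}
Write $f_m(n)=n\mu(m,n)$. In each construction, users with equal means are split into groups of at most $\rho$. A group shares one Bernoulli reward, and different groups are independent. The correlation parameter is then at most $\rho$. For $y\in[1/4,3/4]$, the Bernoulli divergence satisfies
\[
\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}\le\frac{16}3(x-y)^2 .
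\]

For \eqref{eq:low1}, put $\rho'=\min\{\rho,H\}$ and split the $n$ users on a channel into $\lceil n/\rho'\rceil$ groups. We construct an instance in the class and a set $\mathcal I$ of items with three properties.
\begin{enumerate}
\item[(P1)] $J_1-J(\bk)\ge\gamma\,|I(\bk)\cap\mathcal I|$ for all $\bk$.
\item[(P2)] For each $i=(m,n)\in\mathcal I$, raising $f_m(n)$ by $3\gamma$ gives an instance in the class. All its optimal configurations contain $i$, and the new mean of $i$ lies in $[1/4,3/4]$.
\item[(P3)] $\sum_{i\in\mathcal I}n_i^2\ge c\min\{K,M\}H^3$.
\end{enumerate}
Given these, apply Lemma~\ref{lem:change} for each $i\in\mathcal I$. Take $\mathcal B$ to be the configurations containing $i$, and
\[
\beta=\Big\lceil\frac{n_i}{\rho'}\Big\rceil\frac{48\gamma^2}{n_i^2}\le\frac{96H\gamma^2}{\rho'n_i^2}.
\]
By (P1), the limit in \eqref{eq:low1} is at least $\rho'\sum_{i\in\mathcal I}n_i^2/(96H\gamma)$. Then (P3) gives \eqref{eq:low1}.

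There are two constructions. In both, monotonicity of the means, before and after raising an item, follows from
\[
\frac{a-\gamma}n\ge\frac{a+2\gamma}{n+1}\qquad\text{for }a\ge\tfrac18\text{ and }1\le n<N .
\]

\emph{Case $K\ge MN/2$.} On the first $\lfloor M/2\rfloor$ channels, let
\[
f_m(n)=\min\big\{3n/4,\ N/4-\gamma\ind\{n\ne N\}\big\},\qquad1\le n\le N .
\]
The other channels give zero reward and can absorb spare users. Any loads in $\{0,\dots,N\}$ on the first $\lfloor M/2\rfloor$ channels are therefore feasible. Each of these channels is best at load $N$ and loses at least $\gamma$ at any other load.

Let $\mathcal I$ consist of their items with $N/2\le n<N$. A raised item becomes the best load for its channel by a margin of $2\gamma$. Here $H=N$, and (P1)--(P3) follow.

\emph{Case $K<MN/2$.} Let $d=\lfloor H/2\rfloor$ and $P=\min\{\lfloor M/2\rfloor,K-d-1\}$. Since $K\ge3$, we have $P\ge\min\{K,M\}/4$. Define $\bk^*$ by placing one user on each of the first $P$ channels, and filling further channels with up to $N$ users each, in order. At most $\lceil M/2\rceil$ further channels are needed. Channel $P+1$ receives $\min\{N,K-P\}\ge d+1$ users.

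Call the channels occupied in $\bk^*$ live. The others give zero reward. On a live channel, let
\[
f_m(n)=\frac n2+\frac18-\gamma\ind\{n\ne k^*(m)\},\qquad1\le n\le N .
\]
The loss $J(\bk^*)-J(\bk)$ is the sum of three terms:
\begin{itemize}
\item $\gamma$ for each live channel with load in $[N]\setminus\{k^*(m)\}$;
\item $1/8$ for each live channel that is empty or has load above $N$;
\item $1/2$ for each user with mean zero.
\end{itemize}
Thus $\bk^*$ is optimal, and every other configuration loses at least $2\gamma$.

Let $\mathcal I=\{(m,n):m\le P,\ 2\le n\le d+1\}$. Then (P1) and (P3) hold. Moving $n-1$ users from channel $P+1$ to channel $m$ loses exactly $2\gamma$. After $(m,n)$ is raised, the optimal value is therefore $J(\bk^*)+\gamma$. Every value either lies in $J(\bk^*)+\gamma\mathbb Z$ or is at most $J(\bk^*)-1/8+3\gamma\le J(\bk^*)$. This proves (P2), and completes the proof of \eqref{eq:low1}.

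\emph{Proof of \eqref{eq:low2}.} Choose loads $k^*(1)\le\dots\le k^*(M)$ that sum to $K$ and differ by at most one. They lie between $2$ and $N$. Put
\[
g=\frac1{8M},\qquad K'=\sum_{m\ge2}(k^*(m)-1)\ge\frac K4 .
\]
Let $\mu(m,n)=0$ for $n>k^*(m)$. On channel 1, let the mean be constant up to load $k^*(1)$, with $f_1(k^*(1))=(M-1)g+\gamma$. For $m\ge2$, let
\[
\mu(m,n)=\theta\quad\text{for }n<k^*(m),\qquad f_m(k^*(m))=\frac{k^*(m)-1}2-g .
\]
Users on channels $m\ge2$ with load below $k^*(m)$ are split, across channels, into at most $\lceil K/\rho\rceil$ groups. All other rewards are deterministic. The first instance has $\theta=1/2$ and the second has $\theta=1/2+2\gamma/K'$.

In both instances $J(\bk^*)=K'/2+\gamma$. Let $\bk'$ be obtained from $\bk^*$ by moving one user from each channel $m\ge2$ to channel 1. Then $J(\bk')=\theta K'$. Any other configuration has $k(m)>k^*(m)$ for some $m$. If this holds for $m=1$, its value is at most $\theta K'-g$. Otherwise its value is at most $\theta K'-1/2+1/8+\gamma\le\theta K'-g$.

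Since $g\ge\gamma$, both instances have gap $\gamma$. Their unique optima are $\bk^*$ and $\bk'$. Apply Lemma~\ref{lem:change} with $\mathcal B=\{\bk:\bk\ne\bk^*\}$ and
\[
\beta=\frac{2K}\rho\cdot\frac{16}3\Big(\frac{8\gamma}K\Big)^2\le\frac{700\gamma^2}{\rho K}.
\]
Each slot in $\mathcal B$ costs at least $\gamma$, which gives \eqref{eq:low2}.
\end{IEEEproof}

Let $R^*(\gamma,\rho)$ be the infimum over policies of the supremum over $\mathcal P(\gamma,\rho)$ of $\limsup_{T}\E[R(T)]/\log T$.

\begin{cor}\label{cor:tight}
Let $K>N\ge2$. Suppose that $\gamma\le1/(32MN)$ and
\[
\gamma\log(2+1/\gamma)\le\frac{\rho}{K^2MN\log^3(KM)} .
\]
The following hold for both centralized and decentralized policies.
\begin{enumerate}
\item[(a)] If $K\ge M$ and $\rho\le N$, then $c\rho MN^2/\gamma\le R^*(\gamma,\rho)\le C\rho MN^2/\gamma$.
\item[(b)] If $K\ge2M$, then $c\rho K/\gamma\le R^*(\gamma,\rho)\le CN^2\rho K/\gamma$ for every $\rho\le K$.
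\end{enumerate}
The single policy of Section~\ref{sec:policy} attains all these upper bounds.
\end{cor}
\begin{IEEEproof}
Here $H=N$. Under the condition on $\gamma$, the first bracket in \eqref{eq:main} is at most $2\rho MN^2/\gamma$ throughout the class. A policy with a finite supremum is consistent, so Theorem~\ref{thm:lower} gives the lower bounds.
\end{IEEEproof}

For example, let $N$ be fixed and $2M\le K\le MN$, with $K>N$. The coefficient in \eqref{eq:old} is then of order $K^5/\gamma^2$. For small gaps, the optimal coefficient is of order $K^2/\gamma$ under arbitrary dependence, and $K/\gamma$ when different channels are uncorrelated.

\section{Dynamic Case}

The restart argument of \cite{bmv,mc} carries Theorem~\ref{thm:upper} over to a changing population, with no knowledge of any gap. Suppose that at most $MN$ users are present at a time, and that $\kappa_T$ arrivals and departures occur by time $T$. Regret is measured against the best configuration for the current number of users.

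Fix $\alpha>0$ and divide time into blocks, the $i$th of length $\lceil i^\alpha\rceil$. As in \cite{bmv}, the number of users and their IDs are announced at each restart. The users run our policy afresh in each block. A lone user runs a single-user policy with logarithmic regret, such as UCB \cite{ls}.

\begin{cor}
The expected regret is $O(T^{1/(1+\alpha)}\log T+\kappa_TT^{\alpha/(1+\alpha)})$, with a constant that depends on $\alpha$ and the instance. If $\kappa_T=O(T^\zeta)$ for a known $\zeta\in[0,1)$, the choice $\alpha=(1-\zeta)/(1+\zeta)$ gives $O(T^{(1+\zeta)/2}\log T)$.
\end{cor}
\begin{IEEEproof}
By time $T$ there are $O(T^{1/(1+\alpha)})$ blocks, each of length $O(T^{\alpha/(1+\alpha)})$. A block without a change costs $O(\log T)$ by Theorem~\ref{thm:upper}, since the number of users takes finitely many values. At most $\kappa_T$ blocks contain a change, and these cost at most $MN$ per slot.
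\end{IEEEproof}

\section{Conclusion}

We gave a decentralized policy for load-dependent spectrum access whose regret is logarithmic in the horizon and linear in the inverse gap. It allows ties and adapts to unknown correlation between rewards. In the regimes of Corollary~\ref{cor:tight}, a central controller that knows the gap and the correlation parameter cannot improve its worst-case order.

We have not determined the optimal order for $K<M$ or $K\le N$. For $\rho>N$ we have determined it only when $N$ is fixed and $K\ge2M$. The coordination term in \eqref{eq:main} has not been optimized, and it can dominate when the gap is large. The leader may also need to store exponentially many configurations, so an efficient implementation remains to be found.

\end{document}
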